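# The Price of Finite Observation in Nonlinear Online Control: Minimax Regret for Periodic Control-Affine Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Li and Zhang control an unknown continuous-time linear system with $O(\sqrt T)$ regret while learning from $O(T)$ observations. They ask when discretization remains effective for nonlinear systems. We answer this for $dX_t=(b(X_t)+G(X_t)U_t)\,dt+dW_t$ in dimension $d\ge3$, with periodic coefficients, bounded inputs and a known cost that is quadratic in the input. The drift $b$ is $s$-Hölder, the input field $G$ is $r$-Hölder with $r\ge1$, and both are unknown. As in the linear result, a memoryless feedback law runs between observations. With $N\ge T$ adaptively timed observations, the minimax regret is, up to constants,
$$T^{\frac{2r+d}{4r+d}}+T^{\frac{d-2}{2s+d}}+T\,N^{-\frac{2s+2}{2s+d+2}} .$$
On a uniform grid with a small enough step $h$, the last term becomes $T(h^2/T)^{\frac{2s+2}{2s+d+4}}$, up to a factor $\log^2T$. These rates give necessary and sufficient conditions for $O(T)$ observations to be as good as the whole path. The term due to $G$ does not depend on the sampling scheme, because a spatially oscillating input can take the place of a missing observation.

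## 1 Introduction

A physical system moves in continuous time, but a learning algorithm receives finitely many of its states. For linear systems this costs little. Zhou, Li and Zhang [1] sample at a fixed step, estimate the exact transition matrix, and take its logarithm. They obtain estimation error $O(T^{-1/2})$ and regret $O(\sqrt T)$ from $O(T)$ observations. They also show that further observations cannot improve the estimation rate.

Their paper leaves the nonlinear case open. There the difficulty is that an unknown drift can vary on every spatial scale. Brownian noise carries the state across a region of width $1/k$ in time $1/k^2$, so a fixed step blurs the fine scales. Fine scales also matter less for control. The balance between these two effects decides the following question.

*How many observations does it take to control an unknown nonlinear system as well as if its whole path were visible, and when should they be made?*

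We answer it for periodic control-affine diffusions with bounded inputs, under Assumption 1 and the observation model of Section 3.2. In three natural regimes the minimax regret has order
$$T^{\frac{2r+d}{4r+d}}+T^{\frac{D}{D+2s+2}},$$
and only the effective dimension $D$ depends on what is observed.

| Observations | $D$ | Regret for $d=6$, Lipschitz $b$, constant unknown $G$ |
|---|---|---|
| whole path | $d-2$ | $T^{1/2}$ |
| $\Theta(T)$, freely timed | $d$ | $T^{3/5}$ |
| uniform grid with a fixed small step (up to $\log^2T$) | $d+2$ | $T^{2/3}$ |

Our contributions are as follows.

1. We determine the minimax regret up to constants for every budget $N\ge T$, and up to $\log^2T$ for every small grid step (Theorem 6). Corollary 7 says exactly when $O(T)$ observations lose nothing.
2. We identify the input field on a fixed grid at no extra cost in regret (Theorem 2). The controller imprints a fine grating on the law of the state, and one observation reads it.
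3. We give a nonlinear substitute for the matrix logarithm (Lemma 3). It yields a drift estimator whose bias vanishes without shrinking the step (Theorem 4).
4. We bound the information that one observation carries about a family of fine-scale drifts, uniformly over bounded feedback laws (Theorem 5). This gives lower bounds against learners that adapt both their inputs and their observation times.

## 2 Related Works

**System Identification.** Gobet, Hoffmann and Reiß [4] showed that estimating a scalar diffusion at a fixed step is ill-posed. Chorowski and Trabs [5] treat random sampling times. In several dimensions, Nickl and Ray [6] study periodic drifts from continuous paths, and Nickl [7] studies reflected diffusions at a fixed step. In these works the observer neither controls the process nor adapts the sampling times.

**Regret Analysis of Online Control.** Continuous-time linear systems are treated in [1, 2, 3]. For nonlinear systems, Treven et al. [9] and Zhao et al. [10] give upper bounds that depend on the measurement schedule. Other regret bounds for diffusions use adaptive partitions [11], hypotheses on a fitted critic [12], or the structure of singular control [13]. To our knowledge, none of these determines the minimax dependence on the observation budget over Hölder classes.

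The closest analysis is that of Mou [8], who bounds the $H^1$ error of policy evaluation as the step tends to zero. In a Fourier basis, his martingale variance term is the $k^{d-2}/T$ behind the first row of our table. We use that row as a benchmark. Our subject is the loss relative to it.

Several ideas come from earlier work. The quadratic loss of certainty equivalence appears in [14, 15]. Bounding the information about an input matrix by the regret is the method of [16, 17], and we use Assouad's cube as in [21]. The grating input resembles spatial tagging in magnetic resonance imaging [22].

## 3 Problem Setups and Notations

### 3.1 Control-Affine Dynamical Systems

The state $X_t\in\mathbb R^d$ starts at $0$ and follows
$$dX_t=\big(b(X_t)+G(X_t)U_t\big)dt+dW_t,\qquad U_t\in\mathbb R^{d_u},\quad |U_t|\le1,$$
where $W$ is a standard Brownian motion. *Periodic* means $2\pi$-periodic in each coordinate.

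Fix $L\ge1$. Let $\mathcal H^s$ be the set of periodic functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and whose top derivatives are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. By convention, $\mathcal H^\infty$ is the set of constants in $[-L,L]$, and exponents at $r=\infty$ are read as limits.

**Assumption 1.**

1. $d\ge3$, $s>0$ and $1\le r\le\infty$. The learner knows $s,r,L$.
2. The coordinates of $b$ lie in $\mathcal H^s$, and the entries of $G$ lie in $\mathcal H^r$.
3. The state cost $q$ is periodic and known, with $\|q\|_{C^1}\le L$.

The case $r=\infty$ is an unknown constant input matrix, as in [1].

### 3.2 Optimal Control and Finite Observation

The cost is $J_T=\mathbb E\int_0^T\big(q(X_t)+\tfrac12|U_t|^2\big)dt$. Let $H(z)=\min_{|u|\le1}\big(u\cdot z+\frac12|u|^2\big)$. The minimizer is $\nabla H(z)$, the projection of $-z$ on the unit ball, which is 1-Lipschitz in $z$. The ergodic Bellman equation
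$$\tfrac12\Delta V+b\cdot\nabla V+H(G^{\mathsf T}\nabla V)+q=\lambda \tag{1}$$
has a periodic classical solution, with $\lambda$ unique and $V$ unique up to a constant [18]. The optimal feedback is $u^*=\nabla H(G^{\mathsf T}\nabla V)$. The regret is
$$R_T=J_T-\lambda T .$$
Comparing instead with the cost of $u^*$, as [1] does, changes $R_T$ by $O(1)$. We call a feedback *regular* if it is optimal for some system satisfying Assumption 1.

**Online Control Problems.** A learner observes the state at times $0=t_0<t_1<\cdots$. At $t_i$ it uses its observations and a random seed to choose $t_{i+1}$ and a Borel feedback law $\pi_i$. The plant then runs $U_t=\pi_i(t,X_t)$ on $[t_i,t_{i+1})$. This follows [1], where $U_t=KX_t$ acts continuously and only the samples are used for learning.

We consider the minimax regret $\sup_q\inf_{\text{learner}}\sup_{b,G}R_T$ for two classes of learners.

- $\mathcal R_{\rm free}(T,N)$ allows at most $N$ observations in $(0,T)$. For $N=\infty$ it allows every control adapted to the path and the seed.
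- $\mathcal R_{\rm grid}(T,h)$ requires $t_i=ih$.

**Other Notations.** Constants $c,C>0$, including those hidden in $\asymp$ and $O(\cdot)$, depend only on $d,d_u,s,r,L$. Put $\alpha=\min\{s,\frac12\}$. Norms and densities of periodic functions refer to the uniform probability measure on the torus. The space $H^\beta$ has squared norm $\sum_{m\in\mathbb Z^d}(1+|m|^2)^\beta|f_m|^2$, where $f_m$ are the Fourier coefficients. The projection on frequencies $|m|\le k$ is $\Pi_k$, and $\mathbf e_l$ is a coordinate vector.

## 4 The Proposed System Identification Method

Regret turns out to depend on the error of $G$ in $L^2$ and on the error of $b$ in the weaker norm $H^{-1}$ (Lemma 9). We estimate the two fields separately. The proofs for this section are in Appendix A.

### 4.1 Identifying the Input Field

The direct way to measure $G$ is to apply a short pulse between two nearby observations. A fixed grid has no nearby observations, so we replace the first one by a spatial pattern in the input. For an integer $K\ge1$ and a uniform random sign $\xi$, the *grating pulse* for entry $(l,l')$ is
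$$U_t=\xi\cos(KX_{t,l})\,\mathbf e_{l'},\qquad\text{applied for time }K^{-2}.$$

**Lemma 1.** Suppose that the state modulo $2\pi$ has a density $\mu$ at the start of the pulse, with $c\le\mu\le C$ and $|\nabla\mu|\le C$. Let $Y$ be the state modulo $2\pi$ at its end, and let $\kappa=2(1-e^{-1/2})$. The density of $Y$ is bounded above and below and equals $\mu+O(1/K)$. Uniformly in $y$,
$$\mathbb E[\xi\mid Y=y]=\frac{\kappa}{K}\sin(Ky_l)\,G_{ll'}(y)+O(K^{-2}).$$

The unknown drift does not appear in the leading term. So $G$ can be recovered by regressing the sign on the observed state.

> **Algorithm 1: identification of the input field.**
>
> **Input:** a regular feedback $\pi$, an integer $S\ge1$, and a spacing $\sigma\le4$.
>
> Set $K=\lceil S^{r/(4r+d)}\rceil$ and $\ell=\sigma\lceil2/\sigma\rceil$. For each entry $(l,l')$:
> 1. For $i=1,\dots,S$, apply $\pi$ for time $\ell-K^{-2}$, apply a grating pulse with a fresh sign $\xi_i$, and observe $Y_i$.
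> 2. If $r<\infty$, let $\hat G_{ll'}$ minimize $\sum_i\big(\xi_i-\frac\kappa K\sin(KY_{i,l})g(Y_i)\big)^2$ over $g$ in a minimal $1/K$-net of $\mathcal H^r$ for the sup norm.
> 3. If $r=\infty$, let $\hat G_{ll'}$ be $\frac{2K}{\kappa S}\sum_i\xi_i\sin(KY_{i,l})$, clipped to $[-L,L]$.

**Theorem 2.** Under Assumption 1, from any initial state, Algorithm 1 satisfies
$$\mathbb E\|\hat G-G\|_{L^2}^2\le C S^{-\frac{2r}{4r+d}} .$$
It observes the state only at multiples of $\sigma$. Its pulses last at most $CS^{\frac{2r+d}{4r+d}}$ in total.

### 4.2 Identifying the Drift

For a periodic drift $a$, let $M^a_t(x)=\mathbb E_x[X_t]-x$ be the mean displacement of $dX=a(X)dt+dW$. It plays the role of $(e^{At}-I)x$ in the linear case. Let $\Lambda_t$ be the inverse of $\int_0^te^{t'\Delta/2}dt'$. For $t\le1$ this is the Fourier multiplier
$$\Lambda_t(m)=\frac{|m|^2/2}{1-e^{-t|m|^2/2}}\asymp t^{-1}+|m|^2,\qquad \Lambda_t(0)=t^{-1}.$$

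**Lemma 3.** Let $a,\hat a$ be periodic with $\|a\|_{C^\alpha},\|\hat a\|_{C^\alpha}\le C$. For all $\tau$ below a constant,
$$\big\|\Lambda_\tau(M_\tau^a-M_\tau^{\hat a})-(a-\hat a)\big\|_{H^{-1}}\le C\tau^{\alpha/4}\|a-\hat a\|_{H^{-1}} .$$

The right side is proportional to the model error. Correcting a model by its prediction residuals is therefore a contraction, even when $\tau$ is fixed. The constants $h_0\le1$ and $k_0$ below are chosen in the proof of Theorem 4.

> **Algorithm 2: one correction of the drift.**
>
> **Input:** a model $(\hat b,\hat G)$ satisfying Assumption 1, a regular feedback $\pi$, an integer $n\ge1$, a spacing $\sigma\le4$, a gap $\tau\le\min\{\sigma,h_0\}$, and a cutoff $k\ge1$.
> 1. Apply $\pi$ for time $2n\sigma$. Observe $x_i=X_{i\sigma}$ and $x_i'=X_{i\sigma+\tau}$ for $0\le i<2n$.
> 2. Smooth the empirical measure of $x_0,\dots,x_{n-1}$ with the Fejér kernel of order $k_0$. Let $\tilde\rho$ be a nearest point to the result, in $C^1$, among functions with $\tilde\rho\ge c$ and $\|\tilde\rho\|_{C^{1+\alpha}}\le C$. These are the bounds on invariant densities in Appendix A.1.
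> 3. With $\hat a=\hat b+\hat G\pi$, set
> $$\hat\eta(x)=\sum_{|m|\le k}\frac{\Lambda_\tau(m)}{n}\sum_{i=n}^{2n-1}\frac{e^{\mathrm i m\cdot(x-x_i)}}{\tilde\rho(x_i)}\big(x_i'-x_i-M_\tau^{\hat a}(x_i)\big).$$
> 4. Return the $H^{-1}$-projection $\hat b^+$ of $\Pi_k\hat b+\hat\eta$ on the closed convex set $(\mathcal H^s)^d$.

**Theorem 4.** Under Assumption 1, from any initial state, Algorithm 2 satisfies
$$\mathbb E\|\hat b^+-b\|_{H^{-1}}^2\le\tfrac14\|\hat b-b\|_{H^{-1}}^2+C\Big(\|\hat G-G\|_{L^2}^2+k^{-2s-2}+\frac{k^{d-2}(1+\tau k^2)^2}{n\tau}\Big).$$

### 4.3 Lower Bound

The hard drifts consist of small vortices. Fix a nonzero $\Phi\in C_c^\infty((0,1)^d)$ and the divergence-free field
$$\psi=(\partial_1\partial_2\Phi,\,-\partial_1^2\Phi,\,0,\dots,0).$$
For an integer $k\ge1$, divide $[0,1]^d$ into $k^d$ cubes with lower corners $z_j$. Let $Q_j$ be the union of the periodic copies of cube $j$. Let $\psi^{(j)}$ be the periodic extension of $\psi(k(x-z_j))$. For $\theta\in\{0,1\}^{k^d}$ and $0<\epsilon\le1$, put
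$$b_\theta=\epsilon\sum_j\theta_j\psi^{(j)}. \tag{2}$$
Write $\theta^j$ for $\theta$ with bit $j$ flipped. Define $\varpi(z)=1$ for $z\le1$ and $\varpi(z)=z^{-1/2}\log(ez)$ for $z\ge1$.

**Theorem 5.** Let $d\ge3$. Fix an input field as in Assumption 1, an initial state, any Borel feedback law $\pi(t,x)$ with $|\pi|\le1$, and $\tau\le1$. Let $\nu_\theta$ be the law of $X_\tau$ when $b=b_\theta$. For every $\theta$,
$$\sum_j\mathrm{KL}(\nu_\theta\,\|\,\nu_{\theta^j})\le C\epsilon^2\min\big\{\tau,\ k^{-2}\varpi(k^2\tau)^2\big\}.$$

The bound grows with the gap until $\tau\asymp k^{-2}$ and then decays. Its peak limits what any observation can reveal. Its decay explains why a uniform grid can be worse than the same number of observations made in close pairs.

## 5 A Continuous Online Control Algorithm with Optimal Regret

The algorithm follows the optimal feedback of its current model, interrupted only by grating pulses. For a budget $N\ge T$, set $\sigma=4T/\min\{N,T^2\}$ and $\iota=1$. For a grid with step $h\le h_0$, set $\sigma=h$ and $\iota=2$.

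> **Algorithm 3: online control.**
>
> Start from $\hat b_0=0$ and $\hat G_0=0$. For $j=0,1,\dots$, until time $T$:
> 1. Put $S=2^j$. Let $\pi_j$ be the optimal feedback of $(\hat b_j,\hat G_j)$.
> 2. Run Algorithm 1 with $(\pi_j,S,\sigma)$ to obtain $\hat G_{j+1}$.
> 3. Put $n=\lceil S/\sigma\rceil$ and $k=\max\big\{1,\min\{S^{1/(2s+d)},(S/\sigma^\iota)^{1/(2s+d+2\iota)}\}\big\}$. Put $\tau=\min\{\sigma,h_0,k^{-2}\}$ if $\iota=1$, and $\tau=h$ if $\iota=2$.
> 4. Run Algorithm 2 with model $(\hat b_j,\hat G_{j+1})$ and feedback $\pi_j$ to obtain $\hat b_{j+1}$.

**Theorem 6.** Under Assumption 1, let $R_\infty(T)=T^{\frac{2r+d}{4r+d}}+T^{\frac{d-2}{2s+d}}$. The following hold for all $T$ above a constant.

(a) For every $T\le N\le\infty$,
$$\mathcal R_{\rm free}(T,N)\asymp R_\infty(T)+T\,N^{-\frac{2s+2}{2s+d+2}} .$$

(b) For every $0<h\le h_0$,
$$c\Big(R_\infty(T)+\frac{T}{\log^2T}\Big(\frac{h^2}T\Big)^{\frac{2s+2}{2s+d+4}}\Big)\le\mathcal R_{\rm grid}(T,h)\le C\Big(R_\infty(T)+T\Big(\frac{h^2}T\Big)^{\frac{2s+2}{2s+d+4}}\Big).$$

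Algorithm 3 attains both upper bounds.

**Proof Sketch of Theorem 6.** Outside the pulses, regret accrues at the rate $\|\hat b-b\|^2_{H^{-1}}+\|\hat G-G\|_{L^2}^2$, which Theorems 2 and 4 control. Conversely, vortices of amplitude $k^{-s}$ change the optimal feedback by $k^{-s-1}$. A learner that cannot resolve them pays $Tk^{-2s-2}$, and Theorem 5 tells us when this happens. A second family hides $G$ in a direction that only costly inputs reveal. Appendix B gives the full proof.

**Corollary 7.** Under Assumption 1, call a scheme *lossless* if its minimax regret is $O(\mathcal R_{\rm free}(T,\infty))$ as $T\to\infty$.

1. A budget of $O(T)$ freely timed observations can be lossless if and only if $(2s+2)\big(1+\frac d{2r}\big)\ge d$.
2. A grid with a fixed step $h\le h_0$ is lossless if and only if $(2s+2)\big(1+\frac d{2r}\big)\ge d+2$.

When a condition fails, the loss is a positive power of $T$.

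*Proof.* The sampling term has exponent $D/(D+2s+2)$, with $D=d$ or $D=d+2$. This always exceeds $(d-2)/(2s+d)$. It is at most $(2r+d)/(4r+d)$ exactly when $D\le(2s+2)(1+\frac d{2r})$. ∎

In particular, a fixed grid is lossless whenever $r\le s+1$. For a constant unknown input matrix, $O(\sqrt T)$ regret from $O(T)$ observations is possible exactly when $s\ge d/2-1$. On a fixed grid, which is the scheme of [1], it is possible exactly when $s\ge d/2$. In the example of the introduction, $O(\sqrt T)$ regret requires order $T^{5/4}$ observations.

## 6 Conclusions, Limitations and Future Directions

For periodic control-affine diffusions, smoothness and dimension decide whether discretization is harmless. With at least $T$ observations, the whole loss comes from the drift. Algorithm 3 fixes its observation times in advance, so adapting them gains at most a constant factor.

The model has periodic coefficients and identity noise covariance, and it does not contain the linear-quadratic problem as a special case. It assumes continuous memoryless feedback between observations. The constants depend on the dimension, and we make no claim of computational efficiency. We do not treat $N<T$, $r<1$, $d\le2$ or unknown smoothness. The factor $\log^2T$ in Theorem 6(b) also remains open.

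## A System Identification for Control-Affine Systems

### A.1 Transition Densities

Let $\gamma_t$ be the $N(0,tI)$ density and let $\Gamma_t=\gamma_{5t/4}$. Bounds of the following type are classical (see [23]). We include a proof because the variances matter.

**Lemma 8.** Let $p_{t,t'}(x,y)$ be the transition density for a Borel drift with $|a(t,x)|\le C$. Let $\tau=t'-t\le1$.

1. $c\,\gamma_{3\tau/4}(y-x)\le p_{t,t'}(x,y)\le C\,\Gamma_\tau(y-x)$.
2. $|\nabla_xp_{t,t'}(x,y)|\le C\tau^{-1/2}\Gamma_\tau(y-x)$.
3. If $k^2\tau\ge1$ and $|y-y'|\le\sqrt d/k$, then $|p_{t,t'}(x,y)-p_{t,t'}(x,y')|\le C\varpi(k^2\tau)\Gamma_\tau(y-x)$.

*Proof.* Duhamel's formula for two bounded drifts $a,a'$ reads
$$p_{t,t'}(x,y)-p'_{t,t'}(x,y)=\int_t^{t'}\!\!\int p_{t,v}(x,z)\,(a-a')(v,z)\cdot\nabla_zp'_{v,t'}(z,y)\,dz\,dv. \tag{3}$$
Take $a'=0$ and iterate, using $|\nabla^i\gamma_v|\le Cv^{-i/2}\gamma_{9v/8}$ for $i\le2$. The $n$-th term, and $\sqrt\tau$ times its $x$-gradient, are at most $C^{n+1}\gamma_{9\tau/8}(y-x)/\sqrt{n!}$. This proves both upper bounds, even with $\gamma_{9\tau/8}$ in place of $\Gamma_\tau$.

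The ratio $p_{t,t'}/\gamma_\tau$ is the mean of the Girsanov exponential along a Brownian bridge. The bridge drift has expected $L^1$ norm in time at most $|y-x|+C$. By Jensen's inequality the ratio is at least $e^{-C|y-x|-C}\ge ce^{-|y-x|^2/(6\tau)}$. This gives the lower bound.

For part 3, subtract (3) at $y$ and $y'$, with $a'=0$. The Gaussian terms differ by at most $Ck^{-1}\tau^{-1/2}\Gamma_\tau(y-x)$. The range $t'-v\le k^{-2}$ contributes at most $Ck^{-1}\Gamma_\tau(y-x)$, by bounding the two integrands separately. On the remaining range the two gradients differ by at most $Ck^{-1}(t'-v)^{-1}\Gamma_{t'-v}(y-z)$. This contributes $Ck^{-1}\log(k^2\tau)\Gamma_\tau(y-x)$. Since $\tau\le1$, the claim follows. ∎

We also use the following standard facts, for periodic drifts with $|a|\le C$.

**(P1)** For $t\ge\frac12$, the state modulo $2\pi$ has a density between $c$ and $C$, by Lemma 8. If $a=a(x)$, Doeblin's argument gives an invariant density $\rho\in[c,C]$ with $|\mathbb E_x\varphi(X_t)-\int\rho\varphi|\le Ce^{-ct}\|\varphi\|_\infty$ for periodic $\varphi$. Expanding the square gives, for $\sigma\le4$ and any initial state,
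$$\mathbb E\Big|\frac1n\sum_{i<n}\varphi(X_{i\sigma})-\int\rho\varphi\Big|^2\le\frac{C\|\varphi\|_\infty^2}{n\sigma}. \tag{4}$$

**(P2)** If $a=a(x)$ and $\|a\|_{C^\alpha}\le C$, then $\rho$ and the densities at times $t\ge1$ are bounded in $C^{1+\alpha}$. Also $\|M_t^a-M_{t'}^a\|_{C^2}\le C|t-t'|^{\alpha/2}$ on $[0,1]$. These are the Schauder estimates [19, 20] for the forward equation and for
$$\partial_tM=\tfrac12\Delta M+(a\cdot\nabla)M+a,\qquad M_0=0. \tag{5}$$

**(P3)** If $a=a(x)$, $w$ is periodic and $\frac12\Delta w+a\cdot\nabla w+F$ is constant, then $\|\nabla w\|_{C^{1/2}}\le C\|F\|_\infty$. Indeed, (P1) bounds the oscillation of $w$, and the $W^{2,p}$ estimate [19] applies.

Writing $H(z)=\bar u\cdot z$ with $|\bar u|\le1$, we can apply (P3) and then Schauder's estimate to (1). This gives $\|\nabla V\|_{C^{1+\alpha}}\le C$. Thus regular feedbacks $\pi$ are uniformly Lipschitz, and $\|b+G\pi\|_{C^\alpha}\le C$.

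**(P4)** Multiplication by a $C^1$ function is bounded on $H^{\pm1}$. Multiplication by a $C^\alpha$ function is bounded on $H^{\pm\alpha/2}$. By Jackson's theorem, $\|f-\Pi_kf\|_{H^{-1}}\le Ck^{-s-1}$ for $f\in\mathcal H^s$. By the Kolmogorov–Tikhomirov bound, for $r<\infty$ a minimal $1/K$-net of $\mathcal H^r$ has log-cardinality at most $CK^{d/r}$.

### A.2 Proof of Lemma 1

Let $g=G\mathbf e_{l'}$ and $\tau=K^{-2}$. Let $\mu_t^\pm$ be the periodic density at time $t\le\tau$ given $\xi=\pm1$. By Lemma 8, $c\le\mu_t^\pm\le C$. By (3),
$$\mu_t^\pm(y)=(\gamma_t*\mu)(y)+\int_0^t\!\!\int_{\mathbb R^d}\mu_v^\pm(z)\big(b(z)\pm g(z)\cos Kz_l\big)\cdot\nabla_z\gamma_{t-v}(y-z)\,dz\,dv .$$
We have $\int_0^\tau\|\nabla\gamma_v\|_{L^1}dv\le C/K$, and $\mu$ is Lipschitz. Hence $\mu_t^\pm=\mu+O(1/K)$.

Replacing $\mu_v^\pm$ by $\mu$ in the integral therefore costs $O(K^{-2})$. After this replacement, the terms with $b$ cancel in $\mu_\tau^+-\mu_\tau^-$. Since $r\ge1$, the function $\mu g$ is Lipschitz. Replacing $(\mu g)(z)$ by $(\mu g)(y)$ thus costs a further $O(\tau)$. Finally,
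$$\int_0^\tau\!\!\int\cos(Kz_l)\nabla_z\gamma_v(y-z)\,dz\,dv=K\sin(Ky_l)\,\mathbf e_l\int_0^\tau e^{-K^2v/2}dv=\frac\kappa K\sin(Ky_l)\,\mathbf e_l .$$
So $\mu_\tau^+-\mu_\tau^-=2\mu\frac\kappa K\sin(Ky_l)G_{ll'}+O(K^{-2})$. Dividing by $\mu_\tau^++\mu_\tau^-=2\mu+O(1/K)$, which is at least $c$, proves the lemma. ∎

### A.3 Proof of Theorem 2

Fix an entry $g^*=G_{ll'}$. Let $\mathbb E_i$ condition on the history before repetition $i$. The feedback $\pi$ runs for time at least $1$ before each pulse. By (P1) and (P2), Lemma 1 applies conditionally.

**The case $r<\infty$.** Put $f_i(y)=\mathbb E_i[\xi_i\mid Y_i=y]$ and $f_g(y)=\frac\kappa K\sin(Ky_l)g(y)$. Define
$$Z_i(g)=(\xi_i-f_g(Y_i))^2-(\xi_i-f_i(Y_i))^2,\qquad A_i(g)=\mathbb E_i\big[(f_g-f_i)^2(Y_i)\big].$$
Then $\mathbb E_iZ_i=A_i$, $|Z_i|\le C$ and $\mathbb E_iZ_i^2\le CA_i$. For a small constant $t>0$ it follows that $\mathbb E_ie^{t(A_i/2-Z_i)}\le1$. Multiply over $i$, sum over the net, and use Jensen's inequality to get
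$$\mathbb E\max_g\sum_i\big(\tfrac12A_i(g)-Z_i(g)\big)\le CK^{d/r}.$$
The estimate $\hat g$ minimizes $\sum_iZ_i$. The net point nearest to $g^*$ has $A_i\le CK^{-4}$, by Lemma 1. Hence $\mathbb E\sum_iA_i(\hat g)\le C(SK^{-4}+K^{d/r})$.

Let $f=\hat g-g^*$. Lemma 1 also gives $A_i(\hat g)\ge cK^{-2}\|f\sin Ky_l\|_{L^2}^2-CK^{-4}$. Since $f$ is Lipschitz, a shift by $\pi/(2K)$ shows that $\|f\cos Ky_l\|_{L^2}\le\|f\sin Ky_l\|_{L^2}+C/K$. Together these bounds give
$$\mathbb E\|\hat g-g^*\|_{L^2}^2\le C\big(K^{-2}+K^{2+d/r}/S\big). \tag{6}$$

**The case $r=\infty$.** The conditional density of $Y_i$ is within $C/K$ of a Lipschitz function. So $\mathbb E_i\sin^2(KY_{i,l})=\frac12+O(1/K)$. Each term $\frac{2K}\kappa\xi_i\sin(KY_{i,l})$ then has conditional mean $g^*+O(1/K)$ and is bounded by $CK$. This gives (6) with $d/r=0$.

The choice of $K$ now proves the error bound. The total pulse time is $d\,d_uSK^{-2}$, and $\ell$ is a multiple of $\sigma$. ∎

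### A.4 Proof of Lemma 3

Write $\|\cdot\|$ for the $H^{-1}$ norm. Let $\eta=a-\hat a$ and $v_t=M_t^a-M_t^{\hat a}$. By (5),
$$\partial_tv=\tfrac12\Delta v+\eta+F_t+(a\cdot\nabla)v,\qquad F_t=(\eta\cdot\nabla)M_t^{\hat a},\qquad v_0=0.$$
Duhamel's formula and the definition of $\Lambda_t$ give
$$\Lambda_tv_t-\eta=F_t+\int_0^t\Lambda_te^{(t-t')\Delta/2}\big(F_{t'}-F_t+(a\cdot\nabla)v_{t'}\big)dt'. \tag{7}$$
For $0<w\le t\le1$, the symbol of $\Lambda_t$ yields
$$\|\Lambda_te^{w\Delta/2}f\|\le Cw^{-1}\|f\|,\qquad\|\Lambda_te^{w\Delta/2}f\|\le C(t^{-1}+w^{-3/4})\|f\|_{H^{-\alpha/2}},$$
$$\|f\|_{H^{1-\alpha/2}}\le Ct^{\alpha/4}\|\Lambda_tf\|.$$

By (P2) and (P4), $F_0=0$ and $\|F_t-F_{t'}\|\le C|t-t'|^{\alpha/2}\|\eta\|$. The first symbol bound shows that the terms of (7) containing $F$ have norm at most $Ct^{\alpha/2}\|\eta\|$.

Let $Z=\sup_{0<t\le\tau}\|\Lambda_tv_t\|$. It is finite because $|v_t|\le Ct$ and $\|v_t\|_{C^1}\le C$. By (P4) and the third symbol bound, $\|(a\cdot\nabla)v_{t'}\|_{H^{-\alpha/2}}\le C\tau^{\alpha/4}Z$. The second symbol bound then gives
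$$\|\Lambda_tv_t-\eta\|\le C\tau^{\alpha/4}(\|\eta\|+Z)\qquad(t\le\tau).$$
For small $\tau$ this implies $Z\le3\|\eta\|$, and the lemma follows. ∎

### A.5 Proof of Theorem 4

Again $\|\cdot\|$ is the $H^{-1}$ norm. Let $a=b+G\pi$ have invariant density $\rho$. Put $\eta=a-\hat a$, $v=M^a_\tau-M^{\hat a}_\tau$ and $\zeta=\rho/\tilde\rho$.

**The density.** Fejér smoothing changes $\rho$ by at most $Ck_0^{-\alpha}$ in $C^1$, by (P2). Each of its finitely many estimated coefficients obeys (4). Passing to a nearest point at most doubles the error. Thus
$$\mathbb E\|\zeta-1\|_{C^1}^2\le Ck_0^{-2\alpha}+C(k_0)/(n\sigma).$$

**The noise.** Condition on the path up to time $n\sigma$. The residual $x_i'-x_i-M_\tau^{\hat a}(x_i)$ equals $v(x_i)$ plus a martingale difference with second moment at most $C\tau$. Also $|v|\le C\tau$. By (4), the average
$$\frac1n\sum_{i=n}^{2n-1}\frac{e^{-\mathrm im\cdot x_i}}{\tilde\rho(x_i)}\big(x_i'-x_i-M_\tau^{\hat a}(x_i)\big)$$
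estimates the Fourier coefficient $(\zeta v)_m$ with mean square error at most $C(\tau/n+\tau^2/(n\sigma))\le C\tau/n$. Since $d\ge3$,
$$\mathbb E\|\hat\eta-\Pi_k\Lambda_\tau(\zeta v)\|^2\le\frac{C\tau}n\sum_{|m|\le k}\frac{(\tau^{-1}+|m|^2)^2}{1+|m|^2}\le C\,\mathcal V,\qquad \mathcal V=\frac{k^{d-2}(1+\tau k^2)^2}{n\tau}.$$

**The bias.** We have $\|\Lambda_\tau f\|\asymp\tau^{-1}\|f\|_{H^{-1}}+\|f\|_{H^1}$. So (P4) and Lemma 3 give
$$\|\Lambda_\tau(\zeta v)-\eta\|\le C\big(\tau^{\alpha/4}+\|\zeta-1\|_{C^1}\big)\|\eta\|.$$
Since $\|\eta\|\le C$ and $1/(n\sigma)\le\mathcal V$, we obtain
$$\mathbb E\|\hat\eta-\Pi_k\eta\|^2\le C\big(h_0^{\alpha/2}+k_0^{-2\alpha}\big)\|\eta\|^2+C(k_0)\mathcal V.$$
The first constant does not depend on $h_0$ or $k_0$.

Finally, $\eta=b-\hat b+(G-\hat G)\pi$, so
$$\Pi_k\hat b+\hat\eta-b=(\Pi_kb-b)+(\hat\eta-\Pi_k\eta)+\Pi_k\big((G-\hat G)\pi\big).$$
The projection in step 4 does not increase the distance to $b$. Bound the first term by (P4). Choose $h_0$ small and $k_0$ large so that the coefficient of $\|\hat b-b\|^2$ is at most $\frac14$. ∎

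### A.6 Proof of Theorem 5

The fields $\psi^{(j)}$ have disjoint supports. Girsanov's theorem and data processing therefore bound the sum by $C\epsilon^2\tau$. It remains to prove the second bound when $k^2\tau\ge1$.

Let $x$ be the initial state. Let $p$ and $p^j$ be the kernels for the drifts $b_\theta+G\pi$ and $b_{\theta^j}+G\pi$. By (3), their difference at time $\tau$ is
$$\delta_j(y)=\pm\epsilon\int_0^\tau\!\!\int_{Q_j}p_{0,t}(x,z)\,\psi^{(j)}(z)\cdot\nabla_zp^j_{t,\tau}(z,y)\,dz\,dt .$$
Because $\psi$ is divergence-free, $\psi^{(j)}\cdot\nabla_zp^j_{t,\tau}$ integrates to zero over each cube of $Q_j$. For $t\ge k^{-2}$ we may therefore subtract from $p_{0,t}(x,z)$ its value at the center of that cube, and use Lemma 8(3). For $t<k^{-2}$ we use Lemma 8(1). With Lemma 8(2), this gives
$$|\delta_j(y)|\le C\epsilon\int_0^\tau\frac{\varpi(k^2t)}{\sqrt{\tau-t}}\int_{Q_j}\Gamma_t(z-x)\Gamma_{\tau-t}(y-z)\,dz\,dt .$$

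The inner integral equals $\Gamma_\tau(y-x)\beta_t(Q_j)$. Here $\beta_t$ is a Gaussian probability measure with variance comparable to $v(t)=\min\{t,\tau-t\}\le1$. The sets $Q_j$ are disjoint, so
$$\sum_j\beta_t(Q_j)^2\le\max_j\beta_t(Q_j)\le C(1+k^2v(t))^{-d/2}.$$
By Minkowski's inequality,
$$\Big(\sum_j\delta_j(y)^2\Big)^{1/2}\le C\epsilon\,\Gamma_\tau(y-x)\int_0^\tau\frac{\varpi(k^2t)}{\sqrt{\tau-t}}\,(1+k^2v(t))^{-d/4}dt .$$
Split the last integral at $\tau/2$. Its two halves are at most
$$\frac{C}{k^2\sqrt\tau}\int_0^\infty\frac{\varpi(z)\,dz}{(1+z)^{d/4}}\qquad\text{and}\qquad\frac{C\varpi(k^2\tau)}k\int_0^\infty\frac{dz}{z^{1/2}(1+z)^{d/4}} .$$
Both integrals converge because $d\ge3$. Thus both halves are at most $Ck^{-1}\varpi(k^2\tau)$.

Now use $\mathrm{KL}\le\chi^2$ and the lower bound in Lemma 8(1):
$$\sum_j\mathrm{KL}(\nu_\theta\|\nu_{\theta^j})\le C\epsilon^2k^{-2}\varpi(k^2\tau)^2\int\frac{\Gamma_\tau^2}{\gamma_{3\tau/4}} .$$
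The last integral does not depend on $\tau$. It is finite because $\frac45>\frac23$. ∎

## B Regret Analysis

### B.1 Key Lemmas

Write $z(x)=G(x)^{\mathsf T}\nabla V(x)$. Itô's formula and (1) give, for every control,
$$R_T=\mathbb E\int_0^T\mathrm{gap}(X_t,U_t)\,dt+O(1),\qquad\mathrm{gap}(x,u)=\tfrac12|u|^2+u\cdot z(x)-H(z(x)). \tag{8}$$
The gap is bounded. Strong convexity in $u$ and the Lipschitz continuity of $\nabla H$ give, respectively,
$$\mathrm{gap}(x,u)\ge\tfrac12|u-u^*(x)|^2,\qquad\mathrm{gap}(x,\nabla H(z'))\le\tfrac12|z'-z(x)|^2. \tag{9}$$

**Lemma 9.** Let $(b,G)$ and $(b',G')$ satisfy Assumption 1 with the same $q$. Let $V,V'$ solve (1) for these systems, and let $w=V'-V$. Then
$$\|\nabla w\|_{L^2}\le C\big(\|b'-b\|_{H^{-1}}+\|G'-G\|_{L^2}\big),\qquad\|\nabla w\|_\infty\le C\big(\|b'-b\|_\infty+\|G'-G\|_\infty\big).$$

*Proof.* Let $\bar u(x)$ be the average of $\nabla H$ along the segment from $G^{\mathsf T}\nabla V$ to $G'^{\mathsf T}\nabla V'$. It is bounded by $1$ and uniformly Lipschitz. Subtracting the two Bellman equations gives
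$$\tfrac12\Delta w+a\cdot\nabla w+F=\lambda'-\lambda,\qquad a=b'+G'\bar u,\qquad F=\big(b'-b+(G'-G)\bar u\big)\cdot\nabla V. \tag{10}$$
The second claim follows from (P3).

Let $\rho$ be the invariant density for $a$, and normalize $w$ by $\int\rho w=0$. Invariance applied to $w^2$, followed by (P2) and (P4), gives
$$\int\rho|\nabla w|^2=2\int\rho wF\le C\|w\|_{H^1}\|F\|_{H^{-1}}.$$
Poincaré's inequality gives $\|w\|_{H^1}\le C\|\nabla w\|_{L^2}$. Since $\nabla V$ is bounded in $C^1$, we have $\|F\|_{H^{-1}}\le C(\|b'-b\|_{H^{-1}}+\|G'-G\|_{L^2})$. This proves the first claim. ∎

For the lower bounds, divide time into blocks of equal length in $[1,2]$ whose endpoints are observation times. On a grid, use length $h\lceil1/h\rceil$. For a freely timed learner, add observations at the integers, which the learner ignores. The *data* are the seed and all observations up to the end of the last complete block. For $N=\infty$ they are the seed and the path.

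**Lemma 10.** Consider systems indexed by $\theta\in\{0,1\}^J$ that satisfy Assumption 1 with a common $q$. Let $u_\theta$ be their optimal feedbacks and $P_\theta$ the laws of a learner's data. Let $Q_1,\dots,Q_J$ be disjoint periodic sets. Suppose that, for all $\theta$,
$$\int_{Q_j}|u_\theta-u_{\theta^j}|\ge\frac\delta J\quad\text{for every }j,\qquad\sum_j\mathrm{KL}(P_\theta\|P_{\theta^j})\le\frac J2 .$$
Then $\max_\theta R_T\ge cT\delta^2-C$ for $T\ge2$.

*Proof.* Fix a block $I$, and let $\mathcal D$ be the data at its start. Let $\mathbb E^0[\,\cdot\mid\mathcal D]$ be the expectation when $X$ continues on $I$ as a Brownian motion and the learner responds to that path. Define the following function of $\mathcal D$:
$$g_j(\theta)=\mathbb E^0\Big[\int_I\mathbf 1_{Q_j}(X_t)\,|U_t-u_\theta(X_t)|\,dt\ \Big|\ \mathcal D\Big].$$
By the triangle inequality and (P1), $g_j(\theta)+g_j(\theta^j)\ge c\delta/J$. Hence
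$$\mathbb E_\theta g_j(\theta)+\mathbb E_{\theta^j}g_j(\theta^j)\ge\frac{c\delta}J\big(1-\mathrm{TV}(P_\theta,P_{\theta^j})\big).$$
By Pinsker's inequality, the total variation averaged over $j$ is at most $\frac12$. So the average over $\theta$ of $\mathbb E_\theta\sum_jg_j(\theta)$ is at least $c\delta$.

The true drift is bounded and $|I|\le2$. Given $\mathcal D$, the density of the Brownian law with respect to the true law therefore has a bounded second moment. By Cauchy–Schwarz,
$$\Big(\mathbb E_\theta\sum_jg_j(\theta)\Big)^2\le C\,\mathbb E_\theta\int_I|U_t-u_\theta(X_t)|^2dt .$$
Average over $\theta$, sum over the blocks, and apply (8) and (9). ∎

### B.2 Proof of the Upper Bounds in Theorem 6

**The schedule.** Every phase of Algorithm 3 starts at a multiple of $\sigma$. On a grid, all observations are at multiples of $h$. In the free design, each multiple of $\sigma$ is followed by at most one extra observation. The total is at most $2T/\sigma+1\le N$.

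**The model errors.** Let
$$\mathcal E(S)=S^{-\frac{2r}{4r+d}}+S^{-\frac{2s+2}{2s+d}}+(\sigma^\iota/S)^{\frac{2s+2}{2s+d+2\iota}} .$$
In the free design, $\tau k^2\le1$ and $\sigma/\tau\le C(1+\sigma k^2)$. On a grid, $\tau=\sigma$. In both cases $n\ge S/\sigma$, so the choice of $k$ gives
$$\frac{k^{d-2}(1+\tau k^2)^2}{n\tau}\le\frac{Ck^{d-2}(1+\sigma k^2)^\iota}S\le Ck^{-2s-2}\le C\mathcal E(S).$$
Put $x_j=\mathbb E\|\hat b_j-b\|^2_{H^{-1}}$ and $y_j=\mathbb E\|\hat G_j-G\|_{L^2}^2$. Theorems 2 and 4, applied conditionally on the past, give
$$y_{j+1}\le C\mathcal E(2^j),\qquad x_{j+1}\le\tfrac14x_j+C\mathcal E(2^j).$$
All three decay exponents in $\mathcal E$ lie in $(0,1)$, so $\mathcal E(2S)\ge\mathcal E(S)/2$. By induction, $x_j+y_j\le C\mathcal E(2^j)$.

**The regret.** Epoch $j$ lasts between $S$ and $CS$, where $S=2^j$. Its pulses contribute at most $CS\mathcal E(S)$ to (8), by Theorem 2. Its first unit of time contributes $O(1)$, which is also at most $CS\mathcal E(S)$.

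Given the past and the pulse signs, the drift during the epoch is a fixed bounded periodic function of $(t,x)$. By (P1), the state modulo $2\pi$ has a bounded conditional density after the first unit of time. By (9) and Lemma 9, the remaining time contributes at most $CS(x_j+y_j)$.

Summing the geometric series over $2^j\le2T$ gives $R_T\le CT\mathcal E(T)$. Substituting $\sigma$ gives both upper bounds. When $N>T^2$, the last term of $\mathcal E(T)$ is at most a constant times the second. ∎

### B.3 Proof of the Lower Bounds in Theorem 6

It suffices to bound the regret below by each term separately. Let $V^\circ=\frac14\sin x_1$, so that $\partial_1V^\circ\ge\frac18$ on $[0,1]^d$. Below, $c_0$ is a small constant and $C_0$ is a large one.

**The terms due to the drift.** Take $Gu=u_1\mathbf e_1$ and $q=\frac18\sin x_1+\frac1{32}\cos^2x_1$. Then $V^\circ$ solves (1) for $b=0$, with $\lambda=0$. Use the drifts (2) with $\epsilon=c_0k^{-s}$. They satisfy Assumption 1. By Lemma 9, $\|\nabla V_\theta-\nabla V^\circ\|_\infty\le C\epsilon$. The input constraint is therefore inactive, and $u_\theta=-\partial_1V_\theta\,\mathbf e_1$.

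Fix $\theta$ and $j$, and let $w=V_{\theta^j}-V_\theta$. Equation (10) holds with $F=\pm\epsilon\psi^{(j)}\cdot\nabla V_\theta$. Test it against the first coordinate $\chi$ of $\psi^{(j)}$, which has mean zero. We estimate the three resulting terms.

- Since $\nabla V_\theta=\partial_1V^\circ\mathbf e_1+O(\epsilon)$, we have $|\int\chi F|\ge c\epsilon k^{-d}$.
- The field $\psi^{(j)}$ is the $x_1$-derivative of a field of size $O(1/k)$ supported in $Q_j$. So $\|\psi^{(j)}\|_{H^{-1}}\le Ck^{-1-d/2}$. Lemma 9 then gives $|\int\chi\,a\cdot\nabla w|\le C\epsilon k^{-d-1}$.
- The function $\Delta\chi$ is the $x_1$-derivative of a function of size $O(k)$ supported in $Q_j$. So $|\int\chi\Delta w|\le Ck\int_{Q_j}|\partial_1w|$.

For large $k$, these estimates imply $\int_{Q_j}|u_\theta-u_{\theta^j}|\ge c\epsilon k^{-d-1}$. This is the separation in Lemma 10, with $J=k^d$ and $\delta=ck^{-s-1}$.

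Next let $\mathcal I=\max_\theta\sum_j\mathrm{KL}(P_\theta\|P_{\theta^j})$. Girsanov's theorem gives $\mathcal I\le C\epsilon^2T$ for every learner. For a sampled learner, the next gap and the feedback law are functions of the past data. The chain rule thus lets us apply Theorem 5 to each interval. There are at most $N+T\le2N$ intervals in the free case, each of length at most $1$. On a grid there are at most $T/h$. We obtain
$$\mathcal I\le C\epsilon^2Nk^{-2}\quad\text{(free)},\qquad\mathcal I\le C\epsilon^2T(k^2h)^{-2}\log^2(ek)\quad\text{(grid)}.$$
Choose, in the two cases,
$$k=\Big\lceil C_0\min\big\{T^{\frac1{2s+d}},\,N^{\frac1{2s+d+2}}\big\}\Big\rceil,\qquad k=\Big\lceil C_0\min\big\{T^{\frac1{2s+d}},\,(h^{-2}T\log^2T)^{\frac1{2s+d+4}}\big\}\Big\rceil .$$
For large $T$ we have $\log(ek)\le\log T$, and so $\mathcal I\le k^d/2$. Lemma 10 gives regret at least $cTk^{-2s-2}-C$. This yields the term $T^{\frac{d-2}{2s+d}}$ and the sampling terms in (a) and (b). The additive constant is absorbed for large $T$.

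**The term due to the input field.** We prove this bound for learners that see the whole path. Take $b=0$ and $q=\frac18\sin x_1$, so that $V^\circ$ solves (1) for $G=0$. For $r<\infty$, let
$$G_\theta(x)u=g_\theta(x)u_1\mathbf e_1,\qquad g_\theta(x)=\epsilon\sum_j\theta_j\Phi(k(x-z_j)),$$
extended periodically, with $\epsilon=c_0k^{-r}$ and $k=\lceil C_0T^{1/(4r+d)}\rceil$.

By Lemma 9, $u_\theta=-g_\theta\partial_1V_\theta\,\mathbf e_1$ and $\partial_1V_\theta\ge\frac1{16}$ on $[0,1]^d$. On cube $j$, one of $u_\theta,u_{\theta^j}$ vanishes. The other has size at least $\epsilon|\Phi(k(x-z_j))|/16$. So the separation in Lemma 10 holds with $J=k^d$ and $\delta=c\epsilon$.

Suppose that every system in this family has regret at most $T\epsilon^2$, since otherwise we are done. For large $T$ we have $T\epsilon^2\ge1$. Girsanov's theorem, the bound $|u_\theta|\le C\epsilon$, and (8)–(9) give
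$$\sum_j\mathrm{KL}(P_\theta\|P_{\theta^j})\le C\epsilon^2\,\mathbb E_\theta\int_0^T|U_t|^2dt\le CT\epsilon^4\le\frac{k^d}2 .$$
Lemma 10 gives regret at least $cT\epsilon^2-C$, which has order $T^{\frac{2r+d}{4r+d}}$.

For $r=\infty$, take $J=k=1$, the constant $g_\theta=\epsilon\theta$, and $\epsilon=c_0T^{-1/4}$. The same argument gives regret at least $c\sqrt T$. This completes the proof of Theorem 6. ∎
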